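# Folding Logic Programs into Abstract Constraint Atoms: How Many Rules Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many rules can be saved by using abstract constraint atoms (c-atoms) under the semantics of Son, Pontelli, and Tu. Programs are finite and propositional. We count rules, whatever the size of the c-atoms in them, and rewritings must preserve strong equivalence without new atoms.

We consider 24 fragments of the language, obtained by restricting the c-atoms in rule bodies and by reading negation-as-failure either by reduct or by complement. In each fragment, rewriting a normal program with $n$ atoms takes $\beta^n$ rules in the worst case, up to a polynomial factor. The base $\beta$ is one of $3$, $2$, the golden ratio $\varphi$, and $3/2$. Monotone programs and convex programs with negation by reduct have base $\varphi$, whereas programs with arbitrary c-atoms have base $3/2$.

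We then show that a single rule can be almost as hard as any program. For some convex c-atom $B$, the rule $a\leftarrow not\ B$, read by complement, requires $\varphi^n/n^{O(\log n)}$ rules with convex c-atoms and negation by reduct.

For normal programs with at most $w\ge2$ literals per body, $w$ fixed, the worst-case number of rules per head is $\Theta(n^w)$ with ordinary atoms, $\Theta(n^{\lfloor w/2\rfloor})$ with monotone c-atoms, and $\Theta(\log n)$ with arbitrary c-atoms.

## 1. Introduction and Motivation

Abstract constraint atoms give a common form to the weight constraints and aggregates of answer set programming (Marek & Remmel, 2004; Marek & Truszczyński, 2004). Much of their theory was first developed for monotone and convex c-atoms (Liu & Truszczyński, 2006). Son, Pontelli, and Tu (2007) pointed out that natural constraints fall outside the monotone class. They defined answer sets for arbitrary c-atoms through *conditional satisfaction*, with two readings of negation-as-failure (*naf*), by reduct and by complement.

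Basic programs read by complement can be *unfolded* into normal programs (see, e.g., Shen, You, & Yuan, 2009). For these programs, the benefit of c-atoms is thus one of economy: one rule does the work of many. To measure this benefit, we study the opposite operation, which we call *folding*.

One might expect folding to be trivial. A c-atom can be any Boolean function, so all the bodies with a given head could be replaced by their disjunction. However, conditional satisfaction does not distribute over disjunction, and this replacement changes the answer sets. This raises the following question: "*if c-atoms of a given kind are freely available, how many rules does a program still need?*" In particular, do arbitrary c-atoms save more rules than monotone ones, and does the reading of negation matter?

We answer these questions for rewritings that preserve strong equivalence. Our contributions are:

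- The worst-case number of rules, up to a polynomial factor, for each of 24 fragments (Table 1 and Corollary 1). The bases $3$ and $2$ reflect classical facts. To the best of our knowledge, the bases $\varphi$ and $3/2$ are new.
- A proof that $o(n)$ new atoms change none of these bases. For programs with a single head and arbitrary c-atoms, $t$ new atoms divide the worst-case number of rules by $2^t$, up to a polynomial factor, until a constant number remains.
- A single naf-atom, read by complement, that is within a factor $n^{O(\log n)}$ of the worst case for the fragments of base $\varphi$.
- Bounds that are tight up to a constant factor for normal programs of fixed width.

Section 2 introduces the language and its fragments. Section 3 gives the folding constructions, and Section 4 the lower bounds. Section 5 deals with short bodies and with c-atoms in heads. Section 6 discusses related work, and Section 7 concludes. All proofs are in the appendix.

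## 2. Preliminaries—Programs, Cubes, and Fragments

We use the language and semantics of Son et al. (2007), restricted to finite programs and finite domains.

### 2.1 Syntax

A *c-atom* is a pair $A=(A_d,A_c)$, where the *domain* $A_d$ is a set of atoms and $A_c\subseteq 2^{A_d}$ is the set of *solutions*. Its *complement* is $\bar A=(A_d,2^{A_d}\setminus A_c)$. A c-atom is

- *elementary* if it has the form $(\{p\},\{\{p\}\})$, which we write as $p$;
- *monotone* if its solutions are closed under supersets within $A_d$;
- *convex* if $X\subseteq Y\subseteq Z$ and $X,Z\in A_c$ imply $Y\in A_c$.

Each class is contained in the next. We write $\bot$ for $(\emptyset,\emptyset)$. A *rule* $r$ has the form
$$H\leftarrow A_1,\dots,A_k,\ not\ B_1,\dots,not\ B_l ,$$
where all components are c-atoms and $head(r)=H$. We call the $A_i$ its *positive* c-atoms and the $B_j$ its *negated* c-atoms.

A program is *basic* if each head is elementary or $\bot$. It is *normal* if, in addition, all c-atoms in bodies are elementary. It is *over* $D$ if all domains are subsets of $D$. A *single-head program on $D$* is a program whose rules all have the same head $a\notin D$ and whose bodies mention only atoms of $D$. Throughout, $n=|D|\geq 1$.

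### 2.2 Satisfaction and Answer Sets

A set $X$ satisfies $A$ if $X\cap A_d\in A_c$, and satisfies $not\ A$ otherwise. Models are defined as usual.

For $S\subseteq M$, the *cube* $[S,M]$ is the set $\{X\mid S\subseteq X\subseteq M\}$. We call $M$ its *top*. The set $S$ *conditionally satisfies* $A$ w.r.t. $M$, written $S\models_M A$, if all members of $[S,M]$ satisfy $A$.

Each program comes with one of two readings of naf. A rule *fires* at $[S,M]$ if $S\models_M A_i$ for all $i$ and

- (*by reduct*) $M$ satisfies no $B_j$;
- (*by complement*) $S\models_M\bar B_j$ for all $j$.

Let
$$T_P(S,M)=\bigcup\{head(r)_d\cap M\mid r\in P\text{ fires at }[S,M]\}.$$
This operator is monotone in $S$. A model $M$ of $P$ is an *answer set* if it is the least fixpoint of $T_P(\cdot,M)$. Equivalently, no proper subset $S$ of $M$ is *closed*, where closed means $T_P(S,M)\subseteq S$.

This combines Definitions 4, 7, 8, and 11 of Son et al. (2007). Indeed, if $r$ fires at $[S,M]$ and $M$ is a model, then $M$ satisfies $head(r)$, so the instance of $r$ w.r.t. $M$ derives exactly $head(r)_d\cap M$.

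For convex $A$, we have $S\models_M A$ iff both $S$ and $M$ satisfy $A$. For monotone $A$, it suffices that $S$ does. For monotone $B$, we have $S\models_M\bar B$ iff $M$ does not satisfy $B$. Hence, the two readings agree when the negated c-atoms are monotone.

### 2.3 Equivalence and Fragments

**Definition 1 (Strong Equivalence).** Programs $P$ and $Q$, each with its own reading, are *strongly equivalent* if $P\cup R$ and $Q\cup R$ have the same answer sets for every normal program $R$.

Allowing only normal contexts $R$ makes our lower bounds stronger. Our strongly equivalent rewritings preserve the models and the operator $T_P$, so they are also correct in contexts with c-atoms.

**Example 1.** Let $P_1$ consist of $a\leftarrow p$ and $a\leftarrow not\ p$. Taking the disjunction of the bodies gives the rule $a\leftarrow(\{p\},\{\emptyset,\{p\}\})$. This rule fires at $[\emptyset,\{p\}]$, but neither rule of $P_1$ does. In the context $p\leftarrow a$, the new rule yields the answer set $\{a,p\}$, whereas $P_1$ yields none. □

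**Definition 2 (Fragment).** A *fragment* is specified by two choices. The positive c-atoms are elementary, monotone, convex, or arbitrary. The negated c-atoms belong to one of the same four classes, and a reading is fixed if that class is convex or arbitrary. Heads are unrestricted. The *base* $\beta$ of a fragment is given in Table 1, where $\varphi=(1+\sqrt5)/2$.

| positive \ negated | elementary | monotone | convex or arbitrary, by reduct | convex or arbitrary, by complement |
|---|:-:|:-:|:-:|:-:|
| **elementary** | $3$ | $2$ | $2$ | $3/2$ |
| **monotone** | $2$ | $\varphi$ | $\varphi$ | $3/2$ |
| **convex** | $\varphi$ | $\varphi$ | $\varphi$ | $3/2$ |
| **arbitrary** | $3/2$ | $3/2$ | $3/2$ | $3/2$ |

*Table 1: The base of each fragment.*

The following is immediate from Section 2.2.

**Observation 1.** Let $r$ be a rule in a fragment of base $\beta$.

1. There are properties $V$ and $W$ of sets of atoms such that $r$ fires at $[S,M]$ iff every member of $[S,M]$ has $V$ and $M$ has $W$.
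2. If $\beta\ne3/2$, there are properties $\alpha$ and $\gamma$ such that $r$ fires at $[S,M]$ iff $\alpha(S)$ and $\gamma(M)$.
3. In (2), if the positive c-atoms are elementary, $\alpha(S)$ can be taken to say that $S$ contains a fixed set. If the positive c-atoms are monotone and the negated ones elementary, $\gamma(M)$ can be taken to say that $M$ is disjoint from a fixed set.

## 3. Folding Basic Programs: A Covering Based Approach

We write a cube $[S,M]$ with $M\subseteq D$ as a word in $\{0,1,*\}^D$, with $1$ on $S$, $*$ on $M\setminus S$, and $0$ elsewhere. Its *type* $(s,k,z)$ lists the numbers of $1$'s, $*$'s, and $0$'s. The normal body "$S,\ not\ (D\setminus M)$", in which each atom of $D\setminus M$ is negated, fires exactly at the subcubes of $[S,M]$. We identify this body with the cube.

### 3.1 Folding with Arbitrary C-Atoms

We first describe large sets of bodies that can safely be replaced by their disjunction.

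**Definition 3 (Group).** A cube $[S,M]$ *avoids* a word $\sigma\in\{0,1,*\}^D$ if it differs from $\sigma$ in every coordinate. Its *parity* w.r.t. $\sigma$ is $|S\cap\sigma^{-1}(*)|\bmod 2$. A *group* is a set of cubes that avoid a common word and have the same parity w.r.t. that word.

**Proposition 1 (Merging).** *Let $F$ be a group and $A=(D,\bigcup F)$. For $S\subseteq M\subseteq D$, we have $S\models_M A$ iff $[S,M]$ is contained in a member of $F$.*

**Example 2.** Let $P_2$ be the program
$$a\leftarrow p,q,u\qquad a\leftarrow not\ p,\ not\ q\qquad a\leftarrow p,\ not\ q .$$
In the coordinates $(p,q,u)$, its bodies are $111$, $00{*}$, and $10{*}$. All three avoid ${*}{*}0$. The first two have even parity and can be merged. The third cannot join them, since the resulting rule would fire at ${*}0{*}$. □

A fixed cube avoids a random word with probability $(2/3)^n$. This accounts for the base $3/2$.

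### 3.2 Folding with Monotone and Convex C-Atoms

A pair $(\mathcal S,\mathcal M)$ of families of subsets of $D$ *spans* the cubes $[S,M]$ with $S\in\mathcal S$, $M\in\mathcal M$, and $S\subseteq M$. A single monotone body can be made to fire exactly at the subcubes of these cubes. We will see that any set of cubes of type $(s,k,z)$ is spanned by $O(n\Delta)$ pairs, where $\Delta=\binom{k+\min(s,z)}{k}$. The largest values of $\Delta$ are terms of the identity
$$\sum_j\binom{n-j}{j}=f_{n+1}\tag{1}$$
for the Fibonacci numbers, which satisfy $\varphi^{n-1}\le f_{n+1}\le\varphi^n$. This accounts for the base $\varphi$.

**Proposition 2 (Upper Bounds).** *Let $P$ be a basic program over $D$, read by complement. Every fragment of base $\beta$ contains a basic program over $D$ that is strongly equivalent to $P$ and has $O(n\beta^n)$ rules per head.*

## 4. Limits of Folding: Counting and Random C-Atoms

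### 4.1 Lower Bounds for Normal Programs

Our lower bounds allow arbitrary heads, and they tolerate some auxiliary atoms.

**Definition 4 (Simulation).** Let $P$ be a single-head program on $D$, and let $Y$ be a set of $t$ atoms outside $D\cup\{a\}$. A program $Q$ over $D\cup\{a\}\cup Y$ *simulates $P$ with $t$ new atoms* if, for every normal program $R$ that does not mention $Y$, the answer sets of $P\cup R$ are exactly the sets $N\setminus Y$, where $N$ is an answer set of $Q\cup R$.

For $t=0$, this is strong equivalence.

**Proposition 3 (Lower Bounds).** *Consider a fragment of base $\beta$, let $n$ be sufficiently large, and let $t\le n/10$. There is a normal single-head program on $D$ such that every program of the fragment simulating it with $t$ new atoms has $\Omega(\beta^n/(4^tn^3))$ rules. If $\beta\in\{3/2,\varphi\}$, the bound $\Omega(\beta^n/(2^tn^2))$ holds for all $t$. The implied constants are absolute.*

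Propositions 2 and 3 together give our main result.

**Corollary 1.** *In a fragment of base $\beta$, the worst-case number of rules needed for a strongly equivalent rewriting, without new atoms, of a normal program with $n$ atoms is $\beta^n$ up to a polynomial factor. The same holds for rewriting basic programs read by complement.*

Table 1 shows that the reading of naf matters. With elementary positive c-atoms, negating convex c-atoms by reduct gives base $2$. Negating the same c-atoms by complement gives base $3/2$, which is the base of the full language.

For the full language, the factor $2^t$ in Proposition 3 is the right one.

**Proposition 4 (New Atoms).** *For all $t$, every normal single-head program on $D$ is simulated with $t$ new atoms by a program with arbitrary c-atoms and at most $3+O(n(3/2)^n/2^t)$ rules.*

Thus, $(\log_2 3-1)n\pm O(\log n)$ new atoms are necessary and sufficient for simulating all such programs with polynomially many rules.

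### 4.2 The Cost of a Single Naf-Atom

The hard programs of Proposition 3 need exponentially many rules in every fragment. They do not tell us how much is lost when one arbitrary c-atom is replaced by convex ones.

**Example 3.** Let $D=\{x_i,y_i\mid 1\le i\le n/2\}$, and let $P_3$ consist of the rule
$$a\leftarrow \textstyle\sum_i2^ix_i-\sum_i2^iy_i\ge0 .$$
Write $x_I=\{x_i\mid i\in I\}$, define $y_J$ likewise, and let $x$ be the set of all $x_i$. The rule fires at $[x_I,x\cup y_J]$ iff $\sum_{i\in I}2^i\ge\sum_{i\in J}2^i$. A pair that spans two such cubes with $I=J$ also spans a cube at which the rule does not fire. By Observation 1 and Lemma 2 in the appendix, $P_3$ needs $2^{n/2}$ rules in any fragment of base $\varphi$. □

Counting cannot raise $2^{n/2}$ to $\varphi^n$, because there are only $2^{2^n}$ c-atoms with domain $D$. Nevertheless, the base $\varphi$ is attained.

**Proposition 5 (One Naf-Atom).** *For every $n\ge4$, there is a convex c-atom $B$ on at most $n$ atoms with the following property. Let $Q$ be a program with convex positive c-atoms and arbitrary negated c-atoms read by reduct. If $Q$ is strongly equivalent to $\{a\leftarrow not\ B\}$ read by complement, then $Q$ has at least $\varphi^n/n^{O(\log n)}$ rules.*

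By Proposition 2, this is optimal up to the factor $n^{O(\log n)}$. The solutions of $B$ form a sparse random subset of the middle level of $2^D$. The main step of the proof shows that every pair spanning many cubes contains a subpair whose cubes overlap little. That subpair covers so many middle sets, relative to its size, that it must meet a solution of $B$.

## 5. Folding Programs of Bounded Width and General Programs

The *width* of a normal program is the largest number of literals in one of its bodies. When the width is bounded, arbitrary c-atoms need only logarithmically many rules per head, while the other fragments need polynomially many.

**Proposition 6 (Bounded Width).** *Fix $w\ge2$ and a fragment of base $\beta$. The worst-case number of rules needed for a strongly equivalent rewriting of a normal single-head program on $D$ of width at most $w$ is*
$$\Theta(n^w)\ \text{ if }\beta\in\{2,3\},\qquad \Theta(n^{\lfloor w/2\rfloor})\ \text{ if }\beta=\varphi,\qquad \Theta(\log n)\ \text{ if }\beta=3/2 .$$
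*The upper bounds hold per head for all normal programs over $D$ of width at most $w$. Moreover, any $m\geq 1$ consistent bodies of width at most $w$ can be partitioned into at most $2^w\ln m+1$ groups.*

For instance, a million rules of width three with a common head can always be folded into 111 rules.

The bound $(3/2)^n$ also extends to programs with c-atoms in heads and to programs read by reduct. These need not be equivalent to normal programs.

**Proposition 7 (General Programs).** *Every program over $D$ is strongly equivalent, under the same reading, to a program over $D$ with arbitrary c-atoms that has $O(n^2(3/2)^n)$ rules if the reading is by complement, and $O(n^3(3/2)^n)$ rules if it is by reduct.*

## 6. Related Work and Discussion

### 6.1 Related Work

Translations of aggregates and c-atoms into normal rules were given by Pelov, Denecker, and Bruynooghe (2003) and by Shen et al. (2009). The latter represent a c-atom by its maximal cubes, that is, its prime implicants. A Boolean function can have $\Omega(3^n/n)$ of these (Chandra & Markowsky, 1978), and a monotone one can have $\binom n{\lfloor n/2\rfloor}$. The entries $3$ and $2$ of Table 1 are therefore to be expected, and we include them to complete the classification. The ultimate stable semantics of Denecker, Marek, and Truszczyński (2004) merges all bodies of an atom and accepts the resulting change of answer sets. We determine how far merging can go without that change.

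Strong equivalence is due to Lifschitz, Pearce, and Valverde (2001), and our test contexts are the ones used there and by Turner (2003). It was characterized for monotone and convex c-atoms by Liu and Truszczyński (2006), and for arbitrary c-atoms by Liu, Goebel, Janhunen, Niemelä, and You (2011). Cabalar, Pearce, and Valverde (2007) minimize programs without c-atoms under strong equivalence. Definition 4 is a weak form of the faithful modular translations of Janhunen (2006). We know of no earlier bounds on the number of rules needed with monotone, convex, or arbitrary c-atoms.

Several tools come from combinatorics and switching theory.

- Conditional satisfaction is the "true" part of the hazard-free extension of a Boolean function (see Ikenmeyer et al., 2019).
- Two cubes of a group never clash in exactly one coordinate. Proposition 1 can thus also be derived from the consensus theorem of Blake (1937).
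- The maximal cubes of a group form an irredundant family. Ellis (2011) studies how large one such family can be.
- Finding few words such that every ternary word avoids one of them is the inverse football pool problem. We use only the standard random bound. The sharper covers of Kuang and Wang (2026) and Barnes and Jaffe (2026) can be substituted in Propositions 2, 4, and 7.
- The random pairs in Proposition 2 adapt a covering technique of Alon (1986). The logarithmic lower bound in Proposition 6 uses the arc-coloring argument of Harner and Entringer (1972).

### 6.2 Discussion

The number of rules is not the length of a program, since one c-atom can carry $2^n$ bits. This makes the lower bounds independent of representation: they hold for every concrete aggregate syntax, and for c-atoms evaluated by external procedures.

The upper bounds do not claim to shorten programs. When a normal program is folded by groups, however, each new c-atom is a disjunction of original bodies, and each body is used once. In this representation the length does not grow. By Proposition 1, conditional satisfaction of the new c-atom can be checked by scanning its disjuncts.

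## 7. Conclusions and Future Work

We determined, up to polynomial factors, the worst-case number of rules needed to rewrite a normal program, under strong equivalence and without new atoms, in each of 24 fragments. Passing from monotone to convex c-atoms with naf by reduct leaves the base at $\varphi$. Admitting arbitrary positive c-atoms, or reading negated convex c-atoms by complement, lowers it to $3/2$. A single naf-atom can already force the base $\varphi$.

The exact polynomial factors remain open. The hard instances for the bases $\varphi$ and $3/2$ come from counting or from a random choice, and explicit ones would be of interest. Finally, Proposition 4 covers only single-head programs. We do not know whether $(\log_23-1)n+o(n)$ new atoms suffice to bring every normal program down to polynomially many rules.

## Appendix A

We begin with two lemmas that relate strong equivalence to firing.

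**Lemma 1.** *Programs $P$ and $Q$ over $D$ are strongly equivalent if they have the same models and $T_P(S,M)=T_Q(S,M)$ for all $S\subseteq M\subseteq D$. For basic programs, this holds if, for each head $h$, the rules with head $h$ in $P$ and in $Q$ together fire at the same cubes.*

**Proof.** For arbitrary $S\subseteq M$, we have $T_{P\cup R}(S,M)=T_P(S\cap D,M\cap D)\cup T_R(S,M)$, and likewise for $Q$. This gives the first claim. The second follows because $M$ satisfies the body of a rule iff the rule fires at $[M,M]$. □

For $S\subsetneq N$, define the normal program
$$R(S,N)=\{b\leftarrow\ \mid b\in S\}\cup\{b\leftarrow b'\mid b,b'\in N\setminus S\}.$$
The set $N$ is a model of $R(S,N)$, and $S$ is the only proper subset of $N$ that is closed for it. Hence, for every program $P$ with model $N$,
$$N\text{ is an answer set of }P\cup R(S,N)\iff T_P(S,N)\not\subseteq S.\tag{2}$$

**Lemma 2.** *Let $P$ be a single-head program on $D$, and let $K$ be the set of cubes over $D$ at which some rule of $P$ fires. Let $Q$ be strongly equivalent to $P$. For $r\in Q$ with $a\in head(r)_d$, let*
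$$K_r=\{[S,M]\mid S\subseteq M\subseteq D,\ r\text{ fires at }[S,M\cup\{a\}]\}.$$
*Then $K=\bigcup_rK_r$.*

**Proof.** Let $S\subseteq M\subseteq D$ and $N=M\cup\{a\}$. The set $N$ is an answer set of $P$ extended by the facts $N$. It is therefore a model of $Q$. By (2), $P$ and $Q$ have the same closed proper subsets of $N$.

The set $S\cup\{a\}$ is closed for $P$. It is also closed for $Q$, trivially so if it equals $N$. By monotonicity, $T_Q(S,N)\subseteq S\cup\{a\}$. Thus $a\in T_Q(S,N)$ iff $S$ is not closed for $Q$. This holds iff $S$ is not closed for $P$, that is, iff $[S,M]\in K$. □

By Observation 1, if $Q$ lies in a fragment of base other than $3/2$, each $K_r$ is the set of cubes spanned by some pair.

### Proof of Proposition 1

The "if" direction is clear. Conversely, let $c=[S,M]\subseteq\bigcup F$. Let $\sigma$ be the word of the group and $Z=\sigma^{-1}(*)$.

No member of $F$ has a $*$ on $Z$. Hence $|X\cap Z|$ has the same parity for all $X\in\bigcup F$, and so $c$ has no $*$ on $Z$.

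Let $X$ be the member of $c$ that takes the value $\sigma_i\in\{0,1\}$ at every coordinate $i$ with $c_i=*$. Choose $c'\in F$ containing $X$. If $c_i=*$, then $c'_i\in\{\sigma_i,*\}$, and $c'_i=*$ because $c'$ avoids $\sigma$. If $c_i\ne*$, then $c'_i\in\{c_i,*\}$. Therefore $c\subseteq c'$. □

### Proof of Proposition 2

Fix a head, and let $K$ be the set of cubes over $D$ at which some rule with that head fires. Since $P$ is read by complement, $K$ is closed under subcubes. By Lemma 1, it suffices to find $O(n\beta^n)$ bodies that together fire exactly on $K$. We need only treat the minimal fragments of each base.

For a pair $(\mathcal S,\mathcal M)$, define two c-atoms with domain $D$. The solutions of $Up$ are the supersets of members of $\mathcal S$, and the solutions of $Down$ are the subsets of members of $\mathcal M$. Each of the bodies
$$Up,\ not\ \overline{Down}\qquad\text{and}\qquad Up,\ Down\tag{3}$$
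fires exactly at the subcubes of the cubes spanned by the pair. The first uses only monotone c-atoms. The second uses convex c-atoms and no naf.

**Base 3.** Use one normal body for each cube of $K$.

**Base 2.** For each $S\subseteq D$, take the pair $(\{S\},\{M\mid[S,M]\in K\})$. In the first body of (3), $Up$ can be replaced by the atoms of $S$. This gives $2^n$ bodies with elementary positive and monotone negated c-atoms.

Dually, for each $M\subseteq D$, take the pair $(\{S\mid[S,M]\in K\},\{M\})$, and replace $not\ \overline{Down}$ by the negated atoms of $D\setminus M$. This gives $2^n$ bodies with monotone positive and elementary negated c-atoms.

**Base $\varphi$.** Fix a type $(s,k,z)$ with $s\le z$, and let $\Delta=\binom{s+k}k$. Put each $s$-set into $\mathcal S$ independently with probability $p=1/(2\Delta)$. Let $\mathcal M$ consist of those $(s+k)$-sets $M$ such that $[S,M]\in K$ for all $S\in\mathcal S$ with $S\subseteq M$. This pair spans only cubes of $K$.

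A cube $[S,M]\in K$ of the given type is spanned whenever $S$ is the only member of $\mathcal S$ inside $M$. This happens with probability $p(1-p)^{\Delta-1}\ge1/(4\Delta)$. The probability that $5n\Delta$ independent pairs all miss the cube is at most $e^{-5n/4}<3^{-n}$. Hence some $5n\Delta$ pairs span all cubes of $K$ of this type.

If $s>z$, exchange the roles of $\mathcal S$ and $\mathcal M$, and use $\Delta=\binom{z+k}k$. Writing $j=\min(s,z)$ and using (1), the sum of $\Delta$ over all types is at most
$$2\sum_j\sum_{k=0}^{n-2j}\binom{j+k}j=2\sum_j\binom{n-j+1}{j+1}\le2f_{n+3}.$$
We obtain $O(n\varphi^n)$ pairs, and we apply either form of (3).

**Base 3/2.** Choose $q=\lceil2n(3/2)^n\rceil$ independent uniform words in $\{0,1,*\}^D$. A fixed cube avoids none of them with probability at most $e^{-2n}<3^{-n}$. For some choice, every cube therefore avoids one of the words. Thus any set of cubes can be partitioned into at most $2q$ groups.

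Partition $K$ in this way. For each group $F$, use the body consisting of $A=(D,\bigcup F)$. By Proposition 1, these bodies together fire exactly on $K$.

To use only negated convex c-atoms read by complement, replace $A$ by $not\ B_0,\dots,not\ B_n$. Here $B_i$ has domain $D$, and its solutions are the $i$-sets outside $A_c$. These form an antichain, so $B_i$ is convex. The new body fires at a cube iff the cube is contained in $A_c$. □

### Proof of Proposition 3

Fix a type $(s,k,z)$. The number of cubes of this type is
$$E=\binom ns\binom{n-s}k=\binom nz\binom{s+k}s .$$
For a set $F$ of such cubes, let $P_F$ be the normal single-head program with one body for each member of $F$. Distinct cubes of the same type are incomparable. By (2), a cube $[S,M]$ of this type belongs to $F$ iff $M\cup\{a\}$ is an answer set of $P_F\cup R(S,M\cup\{a\})$.

Suppose that every $P_F$ is simulated, with new atoms $Y$, by a program of the fragment with at most $\rho$ rules. Then $\rho\ge1$. Let $\nu=n+t+1$, and note that $\nu\le(n+1)2^t$. We record the following information about a simulating program $Q$.

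1. For each set $N=M\cup\{a\}\cup Y'$ with $M\subseteq D$, $|M|=s+k$, and $Y'\subseteq Y$, we record one bit. It says whether $N$ is a model of $Q$ in which no set $M\cup\{a\}\cup Y''$ with $Y''\subsetneq Y'$ is closed.
2. For each rule, we record the domain of its head, using $\nu$ bits.
3. For each rule, we record at which cubes $[S\cup Y'',N]$ it fires, where $N$ is as above, $S\subseteq M$, $|S|=s$, and $Y''\subseteq Y'$. Suppose that $b$ bits suffice for this.

Programs with fewer than $\rho$ rules are padded with entries whose head domain is empty.

The subsets of $N$ that are closed for $R(S,M\cup\{a\})$ are the sets $S\cup Y''$ and $M\cup\{a\}\cup Y''$ with $Y''\subseteq Y'$. Hence $N$ is an answer set of $Q\cup R(S,M\cup\{a\})$ iff its bit in item 1 is set and no set $S\cup Y''$ is closed for $Q$. Items 2 and 3 decide the latter condition. The record therefore determines $F$. As there are $2^E$ choices of $F$,
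$$E\le2^t\binom nz+\rho(\nu+b).\tag{4}$$

We now choose the type, and we bound $b$ by Observation 1. When $\beta\ne3/2$, the relevant values of $\alpha$ take $2^t\binom ns$ bits and those of $\gamma$ take $2^t\binom nz$ bits. Either number can be replaced by $\nu$ in the corresponding case of Observation 1(3).

**Base 3/2.** There are at most $(n+1)^2$ types, so one of them has $E\ge3^n/(n+1)^2$. Recording $V$ and $W$ takes $b=2^{\nu+1}$ bits. By (4), $E\le7\rho\,2^{n+t}$.

**Base $\varphi$.** Choose $j$ to maximize $\Delta=\binom{n-j}j$, and let $s=z=j$. Then $E=\binom nj\Delta$, and $\Delta\ge\varphi^{n-1}/(n+1)$ by (1). With $b=2^{t+1}\binom nj$, inequality (4) gives $\Delta\le\rho(n+4)2^t$.

Neither of these two cases restricts $t$. In the remaining cases, $t\le n/10$.

**Base 2, elementary positive c-atoms.** Let $z=0$ and $s=\lfloor n/2\rfloor$. Then $E\ge2^n/(n+1)$ and $b=\nu+2^t$. By (4), $E=O(\rho n2^t)$.

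**Base 2, monotone positive and elementary negated c-atoms.** Let $s=t+1$ and $k=\lceil(n-s)/2\rceil$. For large $n$ we have $k\ge s$, so $E\ge2^{t+1}\binom nz$. With $b=2^t\binom ns+\nu$, inequality (4) gives
$$E/2\le\rho\Big(2\nu+2^t\binom ns\Big).$$
Since $E\ge\binom ns2^{n-t-1}/(n+1)$, we obtain $\rho=\Omega(2^n/(4^tn^2))$.

**Base 3.** Choose a type with $E\ge3^n/(n+1)^2$. For large $n$, we have $2^t\binom nz\le2^{1.1n}\le E/2$. With $b=2\nu$, inequality (4) gives $E/2\le3\nu\rho$. □

### Proof of Proposition 4

By the proof of Proposition 2, we may replace the given program by $P=\{a\leftarrow A_i\mid i\in I\}$, where each $A_i$ has domain $D$ and $|I|=O(n(3/2)^n)$. After adding c-atoms without solutions, we can index the $A_i$ by the pairs $(g,Y')$ with $1\le g\le\lceil|I|/2^t\rceil$ and $Y'\subseteq Y$.

Let $C_g$ have domain $D\cup Y$, and let its solutions be the sets $X\cup Y'$ such that $X$ is a solution of $A_{g,Y'}$. Let $A$ have domain $D$, and let its solutions be those of all the $A_i$. The program $Q$ consists of
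$$(Y,2^Y)\leftarrow\ ,\qquad \bot\leftarrow A,\ not\ a,\qquad a\leftarrow C_g\quad\text{for each }g.$$

Let $P_{Y'}\subseteq P$ consist of the rules $a\leftarrow A_{g,Y'}$. Consider a context $R$ that does not mention $Y$, and a set $M$ disjoint from $Y$. The first rule of $Q$ forces every closed subset of $M\cup Y'$ to contain $Y'$. Hence $M\cup Y'$ is an answer set of $Q\cup R$ iff $M$ is a model of $P$ and an answer set of $P_{Y'}\cup R$.

Such an $M$ is an answer set of $P\cup R$, because adding rules creates no closed sets. Conversely, let $M$ be an answer set of $P\cup R$. Its fixpoint computation needs at most one rule of $P$, since all of these rules derive only $a$. Choose $Y'$ so that $P_{Y'}$ contains that rule, if there is one. Then $M$ is an answer set of $P_{Y'}\cup R$. □

### Proof of Proposition 5

By ignoring one atom, we may assume that $n$ is even. Choose $j$ to maximize $\Delta=\binom{n-j}j$. As $n\ge4$, we have $j<n/2$. Put
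$$k=n-2j,\quad \mu=\binom k{k/2},\quad \lambda=17n^3,\quad m=\lceil\log_2(16\lambda)\rceil,\quad L=16\lambda n^{2m}.$$
Thus $L=n^{O(\log n)}$.

Call the subsets of $D$ of sizes $j$, $n/2$, and $n-j$ *rows*, *middle sets*, and *columns*, respectively. An *edge* is a cube $[S,M]$ in which $S$ is a row and $M$ is a column. There are $\binom nj\Delta$ edges, and each contains $\mu$ middle sets.

We view a pair $G=(\mathcal S,\mathcal M)$ of a set of rows and a set of columns as a bipartite graph. Let $v(G)=|\mathcal S|+|\mathcal M|$, let $e(G)$ be the number of edges it spans, and let $U(G)$ be the set of middle sets lying in these edges. Call $G$ *wide* if
$$|U(G)|>4n\mu\,v(G).$$

**Lemma 3.** *If $e(G)>L\,v(G)$, then some pair $(\mathcal S',\mathcal M')$ with $\mathcal S'\subseteq\mathcal S$ and $\mathcal M'\subseteq\mathcal M$ is wide.*

**Proof.** Deleting a vertex of degree at most $L$ preserves the hypothesis. We may therefore assume that all degrees exceed $L$ and that $e=e(G)>0$.

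All degrees are below $2^n$. Split the rows, and likewise the columns, into $n$ classes according to the interval $[2^i,2^{i+1})$ that contains their degree. Some class $\mathcal S_1$ of rows and some class $\mathcal M_1$ of columns span at least $e/n^2$ edges. Let their degrees in $G$ lie in $[d,2d)$ and $[d',2d')$, respectively. Then
$$|\mathcal S_1|\le e/d,\qquad|\mathcal M_1|\le e/d',\qquad d,d'>L/2=8\lambda n^{2m}.$$

Independently, keep each row of $\mathcal S_1$ with probability $\lambda/d'$ and each column of $\mathcal M_1$ with probability $\lambda/d$. The resulting pair $G'$ satisfies
$$\mathbb E\,v(G')\le\frac{2\lambda e}{dd'}.\tag{5}$$

Fix an edge $[S,M]$ between $\mathcal S_1$ and $\mathcal M_1$. Let $X$ be a uniformly random middle set in it, independent of $G'$. Thus $X\setminus S$ is a uniformly random half of $M\setminus S$.

A row $S'\in\mathcal S_1$ can be contained in $X$ only if $S'\subseteq M$. There are fewer than $2d'$ such rows, and each is contained in $X$ with probability at most $2^{-|S'\setminus S|}$. The number of rows with $|S'\setminus S|<m$ is at most $\sum_{l<m}n^{2l}\le n^{2m}$. Hence the expected number of kept rows $S'\ne S$ contained in $X$ is at most
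$$\frac\lambda{d'}\big(n^{2m}+2d'\,2^{-m}\big)\le\frac18+\frac18=\frac14 .$$

A column $M'\in\mathcal M_1$ can contain $X$ only if $M'\supseteq S$. There are fewer than $2d$ such columns, and each contains $X$ with probability at most $2^{-|M\setminus M'|}$. By the same calculation, the expected number of kept columns $M'\ne M$ containing $X$ is at most $1/4$.

Both counts are independent of whether $S$ and $M$ are kept. So, with probability at least $\lambda^2/(2dd')$, both $S$ and $M$ are kept and $[S,M]$ is the only edge of $G'$ containing $X$. A middle set has this property for at most one edge. Summing over the edges and their middle sets gives
$$\mathbb E\,|U(G')|\ge\frac e{n^2}\cdot\mu\cdot\frac{\lambda^2}{2dd'}=\frac{17}4\,n\mu\cdot\frac{2\lambda e}{dd'} .$$
By (5), this exceeds $4n\mu\,\mathbb E\,v(G')$. Hence some outcome $G'$ is wide. □

We now construct $B$. Make each middle set a solution independently with probability $1/(2\mu)$, and allow no other solutions. The solutions form an antichain, so $B$ is convex. Call an edge *clean* if it contains no solution of $B$. The rule $a\leftarrow not\ B$, read by complement, fires at an edge iff the edge is clean.

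Each edge is clean with probability at least $1/2$. By Markov's inequality, the following holds with probability at least $1/3$:

(i) At least a quarter of all edges are clean.

If $G$ is wide, then $U(G)$ contains no solution with probability at most $\exp(-2n\,v(G))$. There are at most $2^{nv}$ pairs with $v(G)=v$, and $\sum_{v\ge1}2^{nv}\exp(-2nv)<1/3$. So the following holds with probability greater than $2/3$:

(ii) For every wide pair $G$, the set $U(G)$ contains a solution of $B$.

Fix $B$ satisfying both (i) and (ii), and let $Q$ be as in the proposition. By Lemma 2 and Observation 1(2), the clean edges are exactly the edges spanned by certain pairs $G_r$, with at most one pair for each rule $r$ of $Q$.

The set $U(G_r)$ contains no solution of $B$. By (ii), $G_r$ has no wide subpair. Lemma 3 gives $e(G_r)\le L\,v(G_r)\le2L\binom nj$. By (i) and (1),
$$|Q|\ge\frac{\binom nj\Delta/4}{2L\binom nj}=\frac\Delta{8L}\ge\frac{\varphi^{n-1}}{8(n+1)L}.$$
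□

### Proof of Proposition 6

**Upper bounds.** Fix a head. Inconsistent bodies never fire and can be dropped. At most $(2n+1)^w$ bodies remain, which settles the bases $2$ and $3$.

Every body has at most $\lfloor w/2\rfloor$ positive atoms or at most $\lfloor w/2\rfloor$ negated atoms. Classify the bodies of the first kind by their positive atoms, and the others by their negated atoms. There are $O(n^{\lfloor w/2\rfloor})$ classes. Each class is the set of cubes spanned by a pair $(\{S\},\mathcal M)$ or $(\mathcal S,\{M\})$. Applying (3) and Lemma 1 settles the base $\varphi$.

A body of width at most $w$ avoids a uniformly random $\sigma\in\{0,1\}^D$ with probability at least $2^{-w}$. Given $m$ bodies, take $q=\lfloor2^w\ln m\rfloor+1$ independent words. Some body avoids none of them with probability at most $m\exp(-q/2^w)<1$. These words contain no $*$, so all parities are even and $q$ groups suffice. As $\ln m=O(\log n)$, the two constructions for base $3/2$ in the proof of Proposition 2 give $O(\log n)$ rules.

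**Lower bounds.** We use the sets $K$ and $K_r$ of Lemma 2, together with Observation 1.

*Bases 2 and 3.* Suppose that the positive c-atoms are elementary. Take the bodies $[S,D]$ with $|S|=w$. If some $K_r$ contained two of them, $[S,D]$ and $[S',D]$, it would contain $[S\cap S',D]\notin K$.

In the remaining fragment, take the bodies $[\emptyset,D\setminus Z]$ with $|Z|=w$. If some $K_r$ contained those for $Z\ne Z'$, it would contain $[\emptyset,D\setminus(Z\cap Z')]\notin K$. In both cases, $\binom nw$ rules are needed.

*Base $\varphi$.* Choose distinct atoms $x_i,y_i$ for $1\le i\le\lfloor n/2\rfloor$. Take the bodies $[x_I,D\setminus y_I]$ with $|I|=\lfloor w/2\rfloor$. If some $K_r$ contained those for $I\ne J$, it would contain $[x_I,D\setminus y_J]\notin K$. Thus $\binom{\lfloor n/2\rfloor}{\lfloor w/2\rfloor}$ rules are needed.

*Base 3/2.* Erdős (1961) proved that there are triangle-free graphs with $n$ vertices and independence number $O(\sqrt n\log n)$. For large $n$, such a graph has chromatic number at least $n^{1/3}$. Fix one with vertex set $D=\{x_1,\dots,x_n\}$. Put $c_{ij}=[\{x_i\},D\setminus\{x_j\}]$, and take the body $c_{ij}$, that is, "$x_i,\ not\ x_j$", for each edge $x_ix_j$ of the graph with $i<j$.

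Suppose that some $K_r$ contains two bodies $c_{ij}$ and $c_{jl}$. The cube $c_{il}$ is contained in $c_{ij}\cup c_{jl}$ and has the same top as $c_{jl}$. By Observation 1(1), $c_{il}\in K_r\subseteq K$. Hence $c_{il}$ is contained in a body, and that body must be $c_{il}$ itself. Then $x_i,x_j,x_l$ form a triangle, which is impossible.

Color each $x_j$ with the set of rules $r$ such that $K_r$ contains some body $c_{ij}$. If the body $c_{jl}$ belongs to $K_r$, then $r$ is in the color of $x_l$. By the previous paragraph, $r$ is not in the color of $x_j$. The coloring is therefore proper, and $2^{|Q|}\ge n^{1/3}$. □

### Proof of Proposition 7

Let $P$ be the given program. The new program contains one constraint $\bot\leftarrow(D,C)$, where $C$ is the set of subsets of $D$ that are not models of $P$. Every other rule has a head $(\{b\},\{\emptyset,\{b\}\})$ with $b\in D$, which is always satisfied. The two programs thus have the same models.

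Let $K_b$ be the set of cubes at which some rule $r\in P$ with $b\in head(r)_d$ fires. By Lemma 1, it suffices to give the head $(\{b\},\{\emptyset,\{b\}\})$ bodies that together fire exactly on $K_b$.

If $P$ is read by complement, $K_b$ is closed under subcubes. The proof of Proposition 2 supplies $O(n(3/2)^n)$ bodies.

If $P$ is read by reduct, then $[S,M]\in K_b$ and $S\subseteq S'\subseteq M$ imply $[S',M]\in K_b$. For each $i\le n$, partition the cubes of $K_b$ whose top has size $i$ into $O(n(3/2)^n)$ groups. For each group $F$, use the body
$$(D,\textstyle\bigcup F),\ not\ (D,\{X\subseteq D\mid|X|\ne i\}).$$
By Proposition 1, this body fires at $[S,M]$ iff $|M|=i$ and $[S,M]$ is contained in a member of $F$. That member must have top $M$, so $[S,M]\in K_b$. Conversely, every cube of $K_b$ belongs to a group, and the body of that group fires at it. Summing over $i$ and $b$ gives the stated bounds. □
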